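\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title{\textbf{Finite-time Formation Tracking of Multiple Manipulators via a Single Energy Estimate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ge, Guan, Yang, Li and Wang proposed an estimator-based controller that brings a network of manipulators into a switching formation around a dynamic leader in finite time. This paper gives a short, self-contained proof of their main theorem in its original setting. The graph is fixed and undirected, the leader reaches every node, the leader's jerk stays below the estimator gain, and each formation is held long enough. The feedback exponents satisfy $0<\alpha_1<1$ and $\alpha_2=2\alpha_1/(\alpha_1+1)$. The shaping functions act componentwise and are continuous, odd and sign-preserving, with positive slope at zero. The proof integrates the error equation over a time interval and shows that the remaining mechanical energy falls by a fixed factor. The lengths of successive intervals form a geometric series. No invariance principle, homogeneity theorem or strict Lyapunov function for the tracking error is needed, and the energy need not be radially unbounded.

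\vspace{1em}
\noindent\textbf{Keywords:} time-varying formation tracking, multiple manipulator systems, finite-time stability, energy method.
\end{abstract}

\section{Introduction}

In distributed formation control, a group of agents must take up a prescribed shape and follow a leader while exchanging information only with neighbours. When the shape is changed from time to time, each transition should be over before the next one begins. This calls for convergence in finite time. For multiple manipulator systems (MMSs), Ge, Guan, Yang, Li and Wang \cite{Ge} obtained it by combining inverse dynamics, a sliding-mode estimator of the kind studied in \cite{CRM}, and fractional powers of the position and velocity errors. The difficulty in the analysis is that the energy of the error system dissipates only through the velocity, so its derivative says nothing directly about the position.

Two ways around this difficulty are in common use. The first proves asymptotic convergence by LaSalle's principle and then local finite-time convergence by homogeneity. It was applied to a single manipulator in \cite{HXH} and to second-order consensus in \cite{WH}, and it is the route of \cite{Ge}. Its second half rests on the theory of homogeneous Lyapunov functions \cite{Rosier,BB}. The second way constructs a strict Lyapunov function, typically a power of the energy plus a small product of position and velocity. This has been done for robots \cite{CNM,CML} and for the scalar double integrator with exponents $0<\alpha_1<\alpha_2<1$ \cite{ZSZ}. The shortest vector version known to us is due to Shi \cite[Theorem 3.2]{Shi}, who treats a slightly different damping term. That result is local. It is made global either by global power bounds on the potential \cite[Theorem 3.3]{Shi}, which exclude saturated feedback, or by an invariance principle for a radially unbounded energy \cite[Lemma 3.4]{Shi}. The hypotheses of \cite{Ge} allow saturation and do not imply radial unboundedness.

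This paper proves Theorem 1 of \cite{Ge} by a third route, whose starting point is Nakao's method for damped evolution equations \cite{Nakao}. From that method we take the ideas of estimating the energy by its loss over an interval and of integrating between two instants of small velocity. We also measure the energy from its limit, as is usual for damped gradient systems \cite{BBJ}. The estimator is handled in the standard way. The contributions are as follows. i) We replace Nakao's unit intervals by intervals that shrink with the energy, and read off the position directly from the mean restoring force. The energy is never modified, and there is no small parameter to tune. ii) This one estimate gives convergence and finite settling time together, with no separate local and global arguments. iii) It covers bounded potentials, which the hypotheses of \cite{Ge} admit but for which the appeal to LaSalle's principle there lacks a proof that trajectories are bounded.

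Section 2 sets up the problem. Section 3 contains the theorem, its proof and two supplements. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes.

\section{Preliminaries}
\subsection{System formulation}

Manipulator $i\in\mathcal V=\{1,\dots,n\}$ obeys
\begin{equation}\label{plant}
\mathcal H_i(q_i)\ddot q_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad t\in\mathcal J=[t_0,\infty),
\end{equation}
where $q_i\in\mathbb R^m$ and the inertia matrix $\mathcal H_i$ is positive definite. The leader obeys $\dot x_0=v_0$, $\dot v_0=a_0$. The manipulators communicate over a fixed undirected graph with weights $w_{ij}=w_{ji}\ge0$ and Laplacian $\mathcal L$. The pinning weight $p_i\ge0$ is positive exactly when node $i$ has access to the leader. We write $\|\cdot\|$ for the Euclidean norm and assume the following.

\medskip
\noindent\textbf{A1)} Every node is joined by a path to a node $i$ with $p_i>0$.

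\noindent\textbf{A2)} $\delta:=\beta-\sup_{t\in\mathcal J}\|\dot a_0(t)\|>0$, where $\beta$ is the estimator gain.

\begin{lemma}\label{lemM}
Under \textbf{A1}, $\mathcal M=(\mathcal L+\diag(p_1,\dots,p_n))\otimes I_m$ is symmetric positive definite.
\end{lemma}
\begin{proof}
Its quadratic form is $\frac12\sum_{i,j}w_{ij}\|z_i-z_j\|^2+\sum_ip_i\|z_i\|^2$. If this vanishes, then $z_i$ is constant along paths and zero at pinned nodes, so $z=0$.
\end{proof}

\subsection{Problem statement}

Let $t_0<t_1<\cdots$ be switching times with dwell time $h=\inf_s(t_{s+1}-t_s)>0$. On $[t_s,t_{s+1})$ the commanded formation is $\digamma_s=(\eta_{s1},\dots,\eta_{sn})$. It is taken from a finite list and satisfies $\sum_i\eta_{si}=0$. \emph{Time-varying formation tracking} is achieved if, for every $s$, there is a settling time $t_f^s\in[t_s,t_{s+1})$ such that
\begin{equation}\label{goal}
q_i-q_j=\eta_{si}-\eta_{sj},\qquad \frac1n\sum_{i=1}^nq_i=x_0,\qquad \dot q_i=v_0
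\end{equation}
on $[t_f^s,t_{s+1})$ for all $i,j$. By continuity, this implies the limit relations as $t\to t_f^s$ by which the objective is stated in \cite{Ge}.

As in \cite{Ge}, we adopt the \emph{dwell-time convention} that each formation is held beyond its settling time. What has to be proved is that this time is finite. Corollary \ref{cordwell} shows in addition that one finite value of $h$ suffices.

\subsection{Finite-time stability}

The only convergence criterion needed for the tracking error is a geometric series.

\begin{lemma}\label{lemD}
Let $D:[T,\infty)\to[0,\infty)$ be nonincreasing, and let $\gamma,C>0$ with $C\ge D(T)$. Suppose that, for all $t\ge T$ and $0<u\le1$,
\begin{equation}\label{crit}
D(t)-D(t+u^\gamma)\le u^2\quad\Longrightarrow\quad D(t+u^\gamma)\le Cu^2.
\end{equation}
Then $D(t)=0$ for $t\ge T+1/(1-\rho^\gamma)$, where $\rho=\sqrt{C/(C+1)}$.
\end{lemma}
\begin{proof}
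If $D(t)\le(C+1)u^2$, then $D(t+u^\gamma)\le Cu^2=(C+1)(\rho u)^2$, either because more than $u^2$ has been lost or by \eqref{crit}. Start at $t=T$ and apply this with $u=1,\rho,\rho^2,\dots$. The total time used is $\sum_{j\ge0}\rho^{j\gamma}$.
\end{proof}

\section{Time-varying formation tracking of multiple manipulators}

Let $a_i$ be the estimate of $a_0$ kept by node $i$. On $[t_s,t_{s+1})$ put
\[
\bar q_i=q_i-\eta_{si}-x_0,\qquad \bar a_i=a_i-a_0,
\]
and stack these into $\bar q,\bar a\in\mathbb R^{mn}$. The $i$th block of $\mathcal M\bar q$ is
\[
(\mathcal M\bar q)_i=\sum_jw_{ij}(q_i-q_j-\eta_{si}+\eta_{sj})+p_i\bar q_i,
\]
which node $i$ can compute locally. The same is true of $(\mathcal M\dot{\bar q})_i$ and $(\mathcal M\bar a)_i$. With $\sig(z)^\kappa=\col(|z_l|^\kappa\sgn z_l)$, the controller of \cite{Ge} reads
\begin{equation}\label{control}
\begin{aligned}
\ddot q_{ri}&=a_i-\varphi\big(\sig((\mathcal M\bar q)_i)^{\alpha_1}\big)-\psi\big(\sig((\mathcal M\dot{\bar q})_i)^{\alpha_2}\big),\\
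\tau_i&=\mathcal H_i(q_i)\ddot q_{ri}+\mathcal C_i(q_i,\dot q_i)\dot q_i+g_i(q_i),\\
\dot a_i&=-\beta\sgn\big((\mathcal M\bar a)_i\big).
\end{aligned}
\end{equation}
The last equation is understood in the sense of Filippov. Uniqueness of closed-loop solutions is not assumed. The shaping functions satisfy the following condition.

\medskip
\noindent\textbf{A3)} $\varphi(z)=\col(\varphi_l(z_l))$ and $\psi(z)=\col(\psi_l(z_l))$, where $\varphi_l,\psi_l:\mathbb R\to\mathbb R$ are continuous, odd and positive on $(0,\infty)$. As $r\to0$, $\varphi_l(r)=c_1r+o(r)$ and $\psi_l(r)=c_2r+o(r)$, with $c_1,c_2>0$.

\begin{remark}
In \cite{Ge}, $\varphi$ and $\psi$ are called vector fields, but they are used componentwise. The Lyapunov function there evaluates $\varphi$ on scalars, and the suggested choices are the identity, saturation and $\tanh$. Assumption \textbf{A3} makes this explicit. Example \ref{exrot} shows that the theorem is false for arbitrary vector fields.
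\end{remark}

\begin{theorem}[{\cite[Theorem 1]{Ge}}]\label{main}
Suppose that \textbf{A1}--\textbf{A3} hold, $0<\alpha_1<1$ and $\alpha_2=2\alpha_1/(\alpha_1+1)$. Then every solution of \eqref{plant}, \eqref{control}, from any initial state, extends to all of $\mathcal J$. If $\digamma_s$ is held from $t_s$ on, then after a finite time $q_i=x_0+\eta_{si}$ and $\dot q_i=v_0$ for all $i$. Hence, under the dwell-time convention, the tracking objective \eqref{goal} is achieved.
\end{theorem}

\begin{proof}
We reduce the closed loop to a damped oscillator, bound the energy that it has yet to lose, and verify \eqref{crit} for that energy. The notation $X\lesssim Y$ means $X\le cY$, where $c$ may depend on the system and the solution but not on $t$ or $u$.

\medskip
\noindent\emph{Step 1: the error equation.}
Let $V_0=\frac12\bar a^T\mathcal M\bar a$. Each entry of $\dot a_0$ has modulus at most $\beta-\delta$, so almost everywhere
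\[
\dot V_0=(\mathcal M\bar a)^T\dot{\bar a}\le-\delta\|\mathcal M\bar a\|_1\le-\delta\sqrt{2\lambda_{\min}(\mathcal M)V_0}.
\]
Thus $\bar a$ is bounded and vanishes from some finite time $T_f$ on.

Put $y=\mathcal M\bar q$ and $K=\mathcal M^{-1}$. From now on $y_k$, $1\le k\le mn$, denotes a scalar coordinate. Since \eqref{plant} and \eqref{control} give $\ddot q_i=\ddot q_{ri}$, between switches we have
\begin{equation}\label{osc}
K\ddot y+f(y)+d(\dot y)=\bar a.
\end{equation}
Here $f$ and $d$ act componentwise, with $f_k(r)=\varphi_l(\sig(r)^{\alpha_1})$ and $d_k(r)=\psi_l(\sig(r)^{\alpha_2})$ for the appropriate $l$. By \textbf{A3}, the quotients $\varphi_l(r)/r$ and $\psi_l(r)/r$ extend to positive continuous functions on $\mathbb R$. Therefore
\begin{equation}\label{sector}
\frac{f_k(r)}{\sig(r)^{\alpha_1}},\ \frac{d_k(r)}{\sig(r)^{\alpha_2}}\quad\text{lie between positive constants on bounded sets.}
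\end{equation}
The function $F_k(r)=\int_0^rf_k$ is even and strictly increasing in $|r|$. The energy and its derivative are
\[
V=\tfrac12\dot y^TK\dot y+\sum_kF_k(y_k),\qquad \dot V=-\dot y^Td(\dot y)+\dot y^T\bar a.
\]
Hence $\dot V\lesssim\|\dot y\|\lesssim\sqrt V$. It follows that $\dot y$, and then $y$, are bounded on bounded intervals between switches. A switch only translates $y$, so solutions extend to $\mathcal J$.

\medskip
\noindent\emph{Step 2: the remaining energy.}
Hold $\digamma_s$ fixed and let $t\ge\max\{t_s,T_f\}$, so that $\bar a=0$. Then $V$ decreases to a limit $V_\infty\ge0$, and $\dot y$ is bounded. Put $D=V-V_\infty$. By \eqref{sector},
\begin{equation}\label{diss}
\|\dot y\|^{1+\alpha_2}\lesssim-\dot D,\qquad \|d(\dot y)\|\lesssim\|\dot y\|^{\alpha_2}.
\end{equation}
We claim that there are $R$ and $T$ such that
\begin{equation}\label{upper}
D(t)\lesssim\|\dot y(t)\|^2+\sum_{k:\,|y_k(t)|\le R}|y_k(t)|^{1+\alpha_1}\qquad(t\ge T).
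\end{equation}
If every $F_k$ is unbounded, then $y$ is bounded and this is immediate from \eqref{sector}. In general, call an index set $S$ \emph{heavy} if $\sum_{k\in S}\sup F_k>V_\infty$. There are finitely many index sets, so for large $R$ and $T$ we have $\sum_{k\in S}F_k(R)>V(T)$ for every heavy $S$. For $t\ge T$ we have $V(t)\le V(T)$, so $\{k:|y_k(t)|>R\}$ is not heavy. These coordinates thus contribute at most $V_\infty$ to $V(t)$, and \eqref{sector} applied to the others gives \eqref{upper}.

\medskip
\noindent\emph{Step 3: one interval.}
The relation between the exponents says that
\begin{equation}\label{exp}
2-\alpha_2=\frac{\alpha_2}{\alpha_1}=\frac2{1+\alpha_1},
\end{equation}
and it implies $\alpha_2<1$. Let $t\ge T$, $0<u\le1$, $\ell=u^{1-\alpha_2}$ and $I=[t,t+\ell]$. Suppose that $D(t)-D(t+\ell)\le u^2=\ell u^{1+\alpha_2}$. By \eqref{diss}, the mean of $\|\dot y\|^{1+\alpha_2}$ over $I$ is $\lesssim u^{1+\alpha_2}$. H\"older's inequality then gives
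\begin{equation}\label{means}
\int_I\|\dot y\|\lesssim\ell u=u^{2-\alpha_2},\qquad \int_I\|d(\dot y)\|\lesssim\ell u^{\alpha_2}=u.
\end{equation}
By the first bound, there are instants $t'$ and $t''$ in the first and last thirds of $I$ at which $\|\dot y\|\lesssim u$. Integrating \eqref{osc} between them yields
\[
\Big\|\int_{t'}^{t''}f(y)\Big\|\le\big\|K\big(\dot y(t'')-\dot y(t')\big)\big\|+\int_I\|d(\dot y)\|\lesssim u.
\]
Since $t''-t'\ge\ell/3$, the mean value theorem provides, for each $k$, an instant $\xi_k\in I$ with
\[
|f_k(y_k(\xi_k))|\lesssim u/\ell=u^{\alpha_2}.
\]
By \eqref{means} we also have $|y_k(t'')-y_k(\xi_k)|\lesssim u^{2-\alpha_2}\le1$. So if $|y_k(t'')|\le R$, then $y_k(\xi_k)$ lies in a fixed bounded set, and \eqref{sector} gives $|y_k(\xi_k)|\lesssim u^{\alpha_2/\alpha_1}$. By \eqref{exp}, $|y_k(t'')|^{1+\alpha_1}\lesssim u^2$ for all such $k$. Now \eqref{upper} shows that
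\[
D(t+\ell)\le D(t'')\lesssim u^2.
\]
This is \eqref{crit} with $\gamma=1-\alpha_2$ and a constant $C$, which we may enlarge so that $C\ge D(T)$.

By Lemma \ref{lemD}, $D$ vanishes after a finite time. From then on $\dot y=0$ by \eqref{diss}, so $f(y)=0$ by \eqref{osc}, and so $y=0$. Thus $\bar q=\dot{\bar q}=0$. Together with $\sum_i\eta_{si}=0$, this gives \eqref{goal}.
\end{proof}

The proof of the theorem is now complete, and the next two statements are supplements. The first turns the dwell-time convention into a condition on $h$ alone.

\begin{corollary}\label{cordwell}
Under the hypotheses of Theorem \ref{main}, for every bounded set of initial errors $(\bar q,\dot{\bar q},\bar a)(t_0)$ there is a finite $h_0$ such that \eqref{goal} is achieved by all solutions starting in that set whenever $h>h_0$.
\end{corollary}
\begin{proof}
First consider \eqref{osc} with $\bar a=0$, and let $\varepsilon=\min_kF_k(1)$. Once $V\le\varepsilon$, all $|y_k|$ stay at most $1$. Then \eqref{upper} holds with $R=1$, and the constants in Steps 2 and 3 do not depend on the solution. The remaining settling time is therefore uniformly bounded.

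The time needed to reach $V\le\varepsilon$ from a bounded set is also uniformly bounded. Otherwise there are solutions $y^\nu$, $\nu=1,2,\dots$, that start in this set at time $0$ and have $V>\varepsilon$ on $[0,\nu]$. The energy bounds $\dot y^\nu$ uniformly. Hence $y^\nu$ and, by \eqref{osc}, $\ddot y^\nu$ are uniformly bounded on compact intervals. The Arzel\`a--Ascoli theorem yields a limiting solution with $V\ge\varepsilon$ for all time, contrary to Step 3.

By Step 1, $T_f$ and the errors at $T_f$ are uniformly bounded, so the first formation is reached in a uniformly bounded time. If $\digamma_{s-1}$ is reached before $t_s$, the next interval starts with $\dot{\bar q}=\bar a=0$ and $\bar q_i=\eta_{s-1,i}-\eta_{si}$. There are finitely many such states, and induction on $s$ finishes the proof.
\end{proof}

The second supplement extends the theorem to the range of exponents known from \cite{ZSZ,Shi}.

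\begin{corollary}\label{corexp}
Under \textbf{A1}--\textbf{A3}, the conclusions of Theorem \ref{main} hold whenever $0<\alpha_1<\alpha_2<1$.
\end{corollary}
\begin{proof}
Steps 1 and 2 are unchanged. Put $\kappa=\min\{\alpha_2/\alpha_1,\,2/(1+\alpha_1)\}$ and $\mu=\kappa(1+\alpha_1)$, so that $\kappa>1$ and $1+\alpha_2<\mu\le2$. Run Step 3 with $\ell=u^{\kappa-1}$ and a loss of at most $\ell u^{1+\alpha_2}$. The displacement over $I$ is now $\lesssim u^\kappa$, and
\[
|f_k(y_k(\xi_k))|\lesssim u/\ell+u^{\alpha_2}\le2u^{\alpha_1\kappa}.
\]
Hence $D(t+\ell)\le Cu^\mu$, where we take $C\ge D(T)$. Starting from $D\le2Cu^\mu$, consecutive intervals that each lose more than $\ell u^{1+\alpha_2}$ have total length at most $2Cu^{\mu-1-\alpha_2}$. So $D\le Cu^\mu$ after a time of at most $u^{\kappa-1}+2Cu^{\mu-1-\alpha_2}$. These times are summable over $u=2^{-j/\mu}$, $j\ge0$, and we conclude as before.
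\end{proof}

\section{Examples}

The first example shows why Step 2 allows for coordinates far from the origin.

\begin{example}\upshape
The choice $\varphi_l(r)=re^{-r^2}$ satisfies \textbf{A3}. The force $f_k$ is then integrable, so $F_k$ is bounded and the high sublevel sets of $V$ are unbounded. The inequality $\dot V\le0$ does not by itself confine the position, and LaSalle's principle gives no conclusion without a further argument. Theorem \ref{main} applies as it stands.
\end{example}

The second shows that the componentwise structure in \textbf{A3} cannot simply be dropped.

\begin{example}\label{exrot}\upshape
Take $n=1$, $m=2$, $p_1=1$, $x_0\equiv0$, $a_1\equiv0$ and the zero formation. Let $J(z_1,z_2)=(-z_2,z_1)$, $\psi(z)=z$, and
\[
\varphi(z)=\big|1-\|w\|\big|\,z+w-\|w\|^{1-\alpha_2}J\sig(w)^{\alpha_2},\qquad w=\sig(z)^{1/\alpha_1}.
\]
This field is continuous and odd, and $\varphi(z)=z+o(z)$ because $w=o(z)$. If $\|w\|=1$, then
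\[
z^Tw\ge1>\big|\,|w_1|^{\alpha_1}|w_2|^{\alpha_2}-|w_2|^{\alpha_1}|w_1|^{\alpha_2}\big|=|z^TJ\sig(w)^{\alpha_2}|.
\]
The last two terms of $\varphi$ scale linearly with $w$, so $z^T\varphi(z)>0$ for all $z\ne0$. Thus $\varphi$ and $\psi$ meet the conditions of \cite{Ge} if these are read for general vector fields. However, $q_1=(\cos t,\sin t)$ satisfies $\dot q_1=Jq_1$ and
\[
\varphi(\sig(q_1)^{\alpha_1})+\psi(\sig(\dot q_1)^{\alpha_2})=q_1=-\ddot q_1.
\]
It is a closed-loop solution that never approaches the leader.
\end{example}

\section{Conclusion}

For fixed undirected graphs and componentwise shaping functions, the formation tracking theorem of \cite{Ge} follows from one observation. If little energy is lost over an interval, then the mean velocity and the mean restoring force are small, so little energy remains to be lost. Since the intervals shrink geometrically, the error vanishes in finite time. The argument uses the symmetry of $\mathcal M$ and a fixed energy function. Directed and switching graphs are not treated here.

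\end{document}
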